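# Generalization in formulae of classifiers: Which size matters?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees, DNF, voted forests and layered threshold classifiers are all formulae whose inputs are base classifiers. We show that one data-dependent quantity governs the generalization of all such formulae. The *effective size* $N_{\rm eff}(\epsilon)$ is the least total weight that can be placed on the inputs so that, on all but a fraction $\epsilon$ of the training examples, making the output wrong requires flipping inputs of weight at least one. With $m$ examples and a base class of VC dimension $d$, the misclassification probability is at most $2\epsilon+d\,(N_{\rm eff}\log m)^{O(\log N_{\rm eff})}/m$, whatever the size, the depth and the voting coefficients of the formula. Up to logarithmic factors, the second term improves to $dN_{\rm eff}^2/m$ if each path meets a bounded number of votes, and to $dN_{\rm eff}/m$ for DNF and other AND/OR formulae of bounded depth.

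We also prove a converse, for every formula of size up to exponential in $d$ and every table of training data. On a typical resample of the table, every valid bound computed from the formula, the data and $d$ is at least a constant times $\min_\epsilon(\epsilon+dN_{\rm eff}(\epsilon)/m)$.

## 1 INTRODUCTION

Large combinations of simple classifiers often predict well from samples that are too small for the VC bounds to apply. For a single weighted vote this is explained by margins [14], and nearly sharp bounds are known [6, 7, 9]. Golea, Bartlett, Lee and Mason [4] carried the explanation over to decision trees and DNF. They replaced size by a statistic of the way the training data spread over leaves or terms. They doubted that this statistic was optimal, and expected the approach to reach other classifiers. We ask what the right replacement for size is, for an arbitrary formula.

The distribution over leaves cannot be the whole answer. Let the data be uniform on $2m$ points, all labelled $+1$, and consider two trees. The first predicts $+1$ at once. The second tests in turn for each point missing from the sample, labels those points $-1$, and labels the rest $+1$. Each sends the whole sample to one leaf, but the second has error at least $1/2$. (So Theorem 3 of [4] needs a stronger dependence on depth than the logarithm printed there.) The second tree is fragile: on every training example, reversing any one of its many tests reverses the prediction.

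We measure this fragility by a weighted distance to misclassification, and define effective size by optimizing the weights. Our main theorem says that small effective size implies generalization for formulae of any size and depth built from AND, OR, NOT, decision nodes and weighted votes. Our converse says that, without small effective size, generalization cannot be certified from the formula, its training data and the VC dimension of the base class. For DNF the two results agree up to logarithmic factors on every instance. The bound in [4] instead has a square-root term for each term of the DNF.

The closest earlier bounds are those for two levels of voting [11], for layered networks with Lipschitz or large-margin units [8], and for top fragments of a decision tree [10]. Each is tied to an architecture. The size-independent bounds of [5] need Lipschitz activations and bounded norms, whereas our gates are hard thresholds whose linear margins may be exponentially small. Measuring margin by the least internal perturbation that causes a mistake is the idea of the all-layer margin [16], whose bound sums complexities over the layers. For a single example, our effective size is fractional certificate complexity (see [15]). The same distance appears in property testing of read-once formulae [3], for AND, OR and gates of bounded fan-in. That work also exploits the limited influence of deep subformulae, as our Lemma 3 does. To our knowledge, neither a bound free of size and depth for formulae with hard weighted votes, nor a converse for every formula and data table, was known.

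Section 2 states the upper bound and reduces it to a counting problem. Sections 3, 4 and 5 solve that problem for increasingly general formulae. Section 6 proves the converse.

## 2 GENERALIZATION ERROR IN TERMS OF EFFECTIVE SIZE

Let $\mathcal H$ be a class of $\{-1,1\}$-valued functions on $X$ with VC dimension at most $d$, where $d\ge1$. Let $S$ consist of $m\ge2$ independent examples from a distribution $\mathcal D$ on $X\times\{-1,1\}$. We write $\mathbf P_{\mathcal D}$ and $\mathbf P_S$ for true and empirical probability, and make the usual measurability assumptions. Throughout, $\ell=\log_2(2m)$, and $C$ is a universal constant that may change between occurrences. For a vector $a$ we write $a(I)=\sum_{i\in I}a_i$.

A *formula* is a finite rooted tree whose leaves, called *inputs*, are numbered $1,\dots,N$. Its gates are:

- NOT, and AND and OR of any fan-in;
- *votes* $\mathrm{sgn}(\sum_i a_iz_i)$ of any fan-in, with arbitrary nonzero real $a_i$ and $\mathrm{sgn}(0)=1$;
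- *decision gates* "if $U$ then $A$ else $B$", where the test $U$ contains no decision gate.

A formula computes a nonconstant function $F:\{-1,1\}^N\to\{-1,1\}$. Placing $h_1,\dots,h_N\in\mathcal H$ at the inputs, with repetition allowed, gives the classifier $g(x)=F(h_1(x),\dots,h_N(x))$. A decision-tree node with a class label on a branch reduces to an AND, an OR, or its test, with negations as needed. A bias in a vote is an input holding a constant base classifier. A network becomes a formula by copying shared units.

Give the inputs weights $w_j\ge0$, with total $|w|$. Let $z^I$ denote $z$ with the coordinates in $I$ flipped. The *margin* is

$$\mu_w(z,y)=\min\{w(I):F(z^I)\ne y\}.$$

For an example $(x,y)$ we evaluate it at $z=(h_1(x),\dots,h_N(x))$. The *effective size* is

$$N_{\rm eff}(\epsilon)=\min\{|w|:\mathbf P_S[\mu_w<1]\le\epsilon\}.$$

It is infinite if $\epsilon$ is below the training error, and at most $N$ otherwise. For a decision tree, it is at most the number of tests in any top fragment that by itself correctly classifies a fraction $1-\epsilon$ of the sample. For a single vote with $\sum|a_i|=1$, the weights $w_i=2|a_i|/\theta$ have total $2/\theta$, and give $\mu_w\ge1$ whenever $y\sum a_iz_i\ge\theta$. The known bound for that case is the following.

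**Theorem 1 ([4, 14])** *With probability at least $1-\delta$, every $f$ in the convex hull $\mathrm{co}(\mathcal H)$ and every $\theta\in(0,1]$ satisfy*

$$\mathbf P_{\mathcal D}[yf(x)\le0]\le2\mathbf P_S[yf(x)\le\theta]+C\,\frac{d\ell^2/\theta^2+\ln(1/\delta)}{m}.$$

Our main theorem covers every formula. The shape, coefficients, base classifiers and weights may all depend on the sample.

**Theorem 2** *With probability at least $1-\delta$, every formula classifier $g$ and every weight vector $w$ satisfy*

$$\mathbf P_{\mathcal D}[g(x)\ne y]\le2\mathbf P_S[\mu_w<1]+\frac{d\,\Gamma+C\ln(1/\delta)}{m},$$

*where, with $W=\max(2,|w|)$, we may take*

*(a) $\Gamma=(W\ell)^{C\log W}$, for every formula;*

*(b) $\Gamma=W^2\ell^{C(L+1)}$, if each path from the root meets at most $L$ votes;*

*(c) $\Gamma=W\ell^{C(k+1)}$, if there are no votes and the depth is at most $k$.*

Part (b) places no limit on the nesting of the other gates. It contains Theorem 1 up to logarithmic factors, and its exponent 2 is optimal already for one vote, by [6, Theorem 2].

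It is essential that each occurrence of a base classifier has its own weight. On an exponentially large binary code of length $n$ and distance $n/4$, any labelling extends to a DNF that survives flipping fewer than $n/8$ of the *variables*. Robustness of that kind therefore implies nothing about generalization.

To prove Theorem 2 we pass to *monotone formulae*. Their inputs have positive weights and come from the class $\mathcal H_0$ consisting of the constant $0$ and the indicators of $h=1$ and of $h=-1$, for $h\in\mathcal H$. A node is *on* if its value is 1 and *off* if it is 0. Each gate has coefficients $a_i>0$ with sum $A$ and a threshold $b\in(0,A]$, and is on when $\sum a_iz_i\ge b$. The gates are ANDs, ORs, and votes, which test either $\sum a_iz_i\ge A/2$ or $\sum a_iz_i>A/2$. A set $I$ of children is a *cut* if $a(I^c)<b$, that is, if switching $I$ off forces the gate off.

Let $c_v(x)\in[0,1]$ be the least weight that must be flipped to switch node $v$ off, divided by the total weight under $v$. At an input, $c_v$ is the value of the input. If child $i$ carries a fraction $p_i$ of the weight under a gate $v$, then

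$$c_v(x)=\min_{I\text{ a cut}}\ \sum_{i\in I}p_i\,c_i(x).\tag{1}$$

We write $c$ for the value at the root. The first step is to remove the dependence on depth.

**Lemma 3** *For every monotone formula and integer $k\ge1$, there is a monotone formula of depth at most $2k+1$, with binary ANDs and no more votes per path, that is off wherever the original is off and has $c'\ge c-6/(k+6)$ everywhere.*

**Proof:** A vote with some $a_i>A/2$ equals $z_i$. A vote with some $a_i=A/2$ equals $z_i\vee\bigwedge_{j\ne i}z_j$ or $z_i\wedge\bigvee_{j\ne i}z_j$. Make these substitutions, delete unary gates, and split ANDs into binary ones. The function is unchanged and the total weight does not grow, so $c$ does not decrease. Every gate other than an OR now has the following property:

(∗) *Each minimal cut $I$ has a subset $I'$ with $p(I')\le2/3$ such that $I^c\cup I'$ is a cut.*

For an AND, take $I'=\emptyset$. For a vote, all $a_i<A/2$, so $|I|\ge2$, and it suffices to ensure $a(I\setminus I')<A/2$. If $|I|=2$, let $I'$ be the member with smaller $p_i$. If $|I|\ge3$, let $I'$ be the two members with smallest $p_i$. Minimality gives $a(I\setminus\{i\})\le A/2$ for each $i\in I$, and removing a second member makes the inequality strict.

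Define $c_v^{(k)}$ by truncating the subformula at $v$. Each non-OR gate with $k$ non-OR proper ancestors in that subformula is replaced by the constant input $0$, with the same total weight. We show by induction on the formula that, for all $k\ge0$,

$$c_v\le c_v^{(k)}+\epsilon_k,\qquad \epsilon_k=6/(k+6).$$

This is clear at inputs and for $k=0$. It passes through ORs, where (1) is an average. At any other gate, put $\epsilon=\epsilon_{k-1}$ and let $I$ be a minimal cut attaining $c_v^{(k)}(x)$. If $p(I^c)\ge\epsilon/6$, using $I$ in (1) gives $c_v\le c_v^{(k)}+\epsilon(1-\epsilon/6)$. Otherwise, using $I^c\cup I'$ gives

$$c_v\le\epsilon/6+c_v^{(k)}+2\epsilon/3\le c_v^{(k)}+\epsilon(1-\epsilon/6).$$

In both cases we are done, since $\epsilon(1-\epsilon/6)=6(k+4)/(k+5)^2\le\epsilon_k$.

Truncation cannot switch a formula on. After it, merging adjacent ORs leaves depth at most $2k+1$. ∎

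Now fix a set $Z\subseteq X$ of at most $2m$ points. A *$\tau$-separator* for a monotone formula is a subset of $Z$ that contains every point with $c\ge\tau$ and no point where the formula is off. For a family $\mathcal G$ of monotone formulae, let $\mathrm{sep}(\mathcal G,\tau)$ be the logarithm of the least size of a collection containing a $\tau$-separator for each member.

**Theorem 4** *For every such $Z$ and every $\tau\in(0,1]$, $\mathrm{sep}(\mathcal G,\tau)$ is at most*

*(a) $d\,(\Delta\ell/\tau)^{C\log(2/\tau)}$, for the formulae of depth at most $\Delta$, where $\Delta\ge1$;*

*(b) $d\,\ell^{C(L+1)}/\tau^2$, for those with binary ANDs, depth at most $100m$, and at most $L$ votes per path;*

*(c) $d\,\ell^{C(k+1)}/\tau$, for those with no votes and depth at most $k$.*

**Proof of Theorem 2 from Theorem 4:** We may round $W$ up to an integer and assume $W,L,k\le m$, since otherwise the bound exceeds one. A union bound over these integers and the three cases costs $C\ell/m$, so fix them.

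For each $y$, form a monotone formula that is on exactly when $g(x)=y$. To do so, push negations to the inputs, and replace each decision gate by $(\neg U\vee A)\wedge(U\vee B)$, with both copies of $U$ keeping their weights. The cost of switching this off is

$$\min\{\mathrm{cost}(U\text{ on})+\mathrm{cost}(A\text{ off}),\ \mathrm{cost}(U\text{ off})+\mathrm{cost}(B\text{ off})\},$$

exactly as for the decision gate. So the cost at the root is $\mu_w$. Tests contain no decision gates, so the total weight at most doubles, as does the depth. Increase the weights slightly so that all are positive, with total at most $3W$. Then $\mu_w\ge1$ implies $c\ge1/(3W)$. In cases (a) and (b), apply Lemma 3 with parameter $36W$, obtaining depth at most $73W$.

Theorem 4 with $\tau=1/(6W)$ now supplies a separator $G_y$ for each $y$. On $Z$, the set $E=\{(x,y):x\notin G_y\}$ satisfies

$$\{g(x)\ne y\}\subseteq E\subseteq\{\mu_w<1\},$$

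and it ranges over at most $e^{2H}$ sets, where $H$ is the bound from Theorem 4.

Suppose that some classifier has error above $2\mathbf P_S[\mu_w<1]+\epsilon$, where $\epsilon m\ge32$. With probability at least $1/2$, its error on an independent sample $S'$ of size $m$ is at least $3/4$ of its true error. Take $Z$ to be the points of $S$ and $S'$. Then some $E$ contains $r$ examples of $S$ and $r'\ge\frac32r+\frac34\epsilon m$ examples of $S'$. Equivalently,

$$r'-r\ge(r+r')/5+0.6\,\epsilon m.$$

Condition on the double sample and swap corresponding examples at random. For a fixed $E$, $r'-r$ is a sum of at most $r+r'$ independent signs. Hoeffding's inequality and $(u+v)^2\ge4uv$ bound the probability of the last display by $e^{-0.24\epsilon m}$. The failure probability is thus at most $2e^{2H-0.24\epsilon m}$, and solving for $\epsilon$ gives the result. ∎

We use three conventions in proving Theorem 4. The *length* of a description is the logarithm of the number of possibilities for it. Since $\mathrm{sep}\le2m$ always, we may assume $\tau\ge1/m$ when proving a bound $K/\tau$ or $K/\tau^2$ with $K\ge2$. Finally, $\Sigma$ is the set of powers of two in $(\tau/8,1/2]$. Its least element $s_0$ is at most $\tau/4$, and its size $J$ is at most $C\log(2/\tau)$.

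## 3 DNF AND OTHER SHALLOW FORMULAE

For a DNF, the margin of a positive example is the sum, over the satisfied terms, of the least weight in the term. The margin of a negative example is the minimum, over terms, of the weight of the false literals in the term. Effective size is therefore the value of a fractional covering problem, which suggests random sampling.

**Proof of Theorem 4(c):** For inputs, Sauer's lemma gives $\mathrm{sep}\le Cd\ell$. Suppose that the bound $K/\tau$ holds for all $\tau$ at one depth, with $K\ge2$. We prove the bound $C\ell^3K/\tau$ at the next.

At an AND, $c=\min_ip_ic_i$. If some $p_i<\tau$, the empty set is a separator. Otherwise there are at most $1/\tau$ children. Let $s_i$ be the power of two in $(\tau/(2p_i),\tau/p_i]$. The intersection of $s_i$-separators of the children is a $\tau$-separator, and its description has length at most $\sum_iK/s_i+C\ell/\tau\le(2K+C\ell)/\tau$.

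At an OR,

$$c=\sum_ip_ic_i\le s_0+\sum_{s\in\Sigma}s\cdot p(\{i:c_i\ge s\}).$$

So if $c(x)\ge\tau$, some $s\in\Sigma$ has $p(\{i:c_i(x)\ge s\})\ge\tau/(2Js)$. For each $s\in\Sigma$, draw $\lceil CJ\ell s/\tau\rceil$ children independently from $p$ and take their $s$-separators. The union of all these sets contains no point where the gate is off. It misses a given point having $c\ge\tau$ with probability below $1/(2m)$, so for some draw it is a $\tau$-separator. Its description has length at most $\sum_s\lceil CJ\ell s/\tau\rceil K/s\le C\ell^3K/\tau$. ∎

## 4 DEEP TREES AND FORESTS

For a class $\mathcal F$ of real functions on $Z$, let

$$R(\mathcal F)=\max_{\emptyset\ne Z'\subseteq Z}\mathbf E\sup_{f\in\mathcal F}\langle\sigma,f\rangle,\qquad\langle\sigma,f\rangle=|Z'|^{-1/2}\sum_{x\in Z'}\sigma_xf(x),$$

where the $\sigma_x$ are independent uniform signs. We use the following standard facts, valid for each $Z'$ (see [2]). The expectation is unchanged by convex hulls, negation and constant shifts. It is subadditive over sums of classes, and does not increase under composition with a 1-Lipschitz function. Since $2\min(f,f')=f+f'-|f-f'|$, it is also subadditive over minima. For a finite class with values in $[0,1]$, it is at most $\sqrt{2\ln|\mathcal F|}$.

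Let $\mathcal N(\mathcal F,\gamma)$ be the covering number of $\mathcal F\subseteq[0,1]^Z$ in the supremum norm. By [1, Lemma 3.5], $\ln\mathcal N\le C(1+n)\ln^2(2m/\gamma)$, where $n$ is the fat-shattering dimension at scale $\gamma/4$. Taking $Z'$ to be a shattered set shows that $n\le CR(\mathcal F)^2/\gamma^2$. Hence

$$\ln\mathcal N(\mathcal F,\gamma)\le C\,(1+R(\mathcal F)^2)\,\gamma^{-2}\ln^2(2m/\gamma).\tag{2}$$

A *surrogate* for a monotone formula is a function $f:Z\to[0,1]$ with $f\ge c$ that vanishes where the formula is off. Surrogates and separators can be exchanged at logarithmic cost:

**(S1)** If $\mathcal F\subseteq[0,1]^Z$ contains surrogates for all of $\mathcal G$, then $\mathrm{sep}(\mathcal G,\tau)\le C\ell^2(1+R(\mathcal F)^2)/\tau^2$. To see this, threshold the members of a $\tau/3$-cover at $\tau/2$ and use (2).

**(S2)** If $\mathrm{sep}(\mathcal G,\tau)\le K/\tau^2$ for all $\tau$, with $K\ge2$, then $\mathcal G$ has a class of surrogates with $R\le C\ell\sqrt K$. To see this, take $f=\min(1,\sum_{j\ge0}2^{-j}\mathbf 1_{G_j})$, where $G_j$ is a $2^{-j}$-separator. Then $R\le\sum_j2^{-j}\sqrt{2\min(4^jK,2m)}$.

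By (1), convex combinations of surrogates serve for an OR, and $\min(\alpha f,(1-\alpha)f')$ serves for a binary AND. Long alternations of these operations are almost free.

**Lemma 5** *Let $\mathcal B\subseteq[0,1]^Z$ and $\mathcal B_0=\mathrm{co}(\mathcal B)$. Let $\mathcal B_{k+1}$ be the convex hull of $\mathcal B$ together with all $\min(\alpha f,(1-\alpha)f')$, where $f,f'\in\mathcal B_k$ and $\alpha\in[0,1]$. Then $R(\mathcal B_{100m})\le R(\mathcal B)+C\sqrt\ell$.*

**Proof:** Fix $Z'$, and put $\kappa=\sqrt{10\ln m}$ and $\eta=m^{-2}$. Define

$$\phi(f)=\langle\sigma,f\rangle+\kappa\|f\|_\infty,\qquad r_k=\max\Big\{R(\mathcal B)+2\kappa,\ \mathbf E\sup_{\mathcal B_k}\phi\Big\}.$$

Then $r_0=R(\mathcal B)+2\kappa$, so it suffices to show $r_{k+1}\le r_k+C/m$. As $\phi$ is convex, only the generators of $\mathcal B_{k+1}$ matter. Rounding $\alpha$ to a multiple of $\eta$ changes $\phi$ by at most $(\sqrt{2m}+\kappa)\eta\le C/m$.

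For multiples $\alpha,\lambda\in[0,1]$ of $\eta$, let $\mathcal M$ be the set of generators $u=\min(\alpha f,(1-\alpha)f')$ with $\lambda\le\|u\|_\infty<\lambda+\eta$. For such a $u$ we have $\alpha\|f\|_\infty\ge\lambda$, and so $\langle\sigma,\alpha f\rangle\le\alpha\phi(f)-\kappa\lambda$. The same holds for $(1-\alpha)f'$. If $\mathcal M$ is nonempty, subadditivity over minima gives

$$\mathbf E\sup_{\mathcal M}\langle\sigma,u\rangle\le r_k-2\kappa\lambda.$$

Changing one sign changes this supremum by at most $2(\lambda+\eta)|Z'|^{-1/2}$. By McDiarmid's inequality, for $t\ge0$,

$$\mathbf P\Big[\sup_{\mathcal M}\phi>r_k+2\kappa\eta+t\Big]\le\exp\left(-\frac{(\kappa(\lambda+\eta)+t)^2}{2(\lambda+\eta)^2}\right)\le m^{-5}e^{-t^2/8}.$$

The final bound also holds for $\mathcal B$ in place of $\mathcal M$, because $r_k\ge R(\mathcal B)+2\kappa$. There are at most $2m^4$ classes in all. Summing over them and integrating over $t$ gives $r_{k+1}\le r_k+C/m$. ∎

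At a vote, (1) is a knapsack problem. We need the classical bound on its linear relaxation.

**Lemma 6** *Let $u_i\ge0$ and $a_i>0$ be finitely many numbers, let $\beta>0$, and let $\mathrm{opt}=\min\{u(I):a(I^c)<\beta\}$. Then*

$$0\le\mathrm{opt}-\sup_{t\ge0}\Big(\sum_i\min(u_i,ta_i)-t\beta\Big)\le\max_iu_i,$$

*where an empty maximum is zero.*

**Proof:** For feasible $I$, $\sum_i\min(u_i,ta_i)\le u(I)+t\beta$, which gives the first inequality. If $\sum a_i<\beta$, then $\mathrm{opt}=0$ and $t=0$ gives the second. Otherwise order the indices by decreasing $u_i/a_i$, and let $k$ be least with $a_1+\dots+a_k\ge\beta$. The set $I=\{k,k+1,\dots\}$ is feasible, and at $t=u_k/a_k$ the bracket is at least $u(I)-u_k$. ∎

We shall estimate the relaxation by sampling. Given a gate, consider the *pairs* $(i,r)$, where $i$ is a child and $r\in(0,1]$, under the probability measure $p_i\,dr$. The *time* of a pair is $p_ir/a_i$. For $u\in[0,1]$, the pairs of child $i$ with $r\le u$ and time at most $t$ have mass exactly $\min(p_iu,ta_i)$.

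Two more standard facts are needed. An empirical distribution function from $M$ samples has uniform error above $\gamma$ with probability at most $2e^{-2M\gamma^2}$ (the DKW inequality [12]). Also, $n$ affine functions on $\mathbb R^q$ have at most $(2n+1)^q$ sign patterns in $\{-,0,+\}^n$.

**Lemma 7** *Suppose $\mathrm{sep}(\mathcal G,\tau)\le K/\tau^2$ for all $\tau$, with $K\ge2$. Then the formulae consisting of one gate applied to members of $\mathcal G$ have $\mathrm{sep}\le C\ell^4K/\tau^2$ for all $\tau$.*

**Proof:** For each power of two $s\le1$, fix an optimal collection of $s$-separators for $\mathcal G$, and let $G_{i,s}$ be a member that serves child $i$. Call $i$ *heavy* if $p_i\ge\tau/4$. For heavy $i$, let $s_i$ be the power of two in $(\tau/(8p_i),\tau/(4p_i)]$. Put

$$B(x)=\{i\text{ heavy}:x\in G_{i,s_i}\},\qquad\beta(x)=b-a(B(x)).$$

Children in $B(x)$ are on at $x$, and every other child has $p_ic_i(x)<\tau/4$.

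Call a pair $(i,r)$ *active* at $x$ if $i\notin B(x)$ and, for some $s\in\Sigma$, both $r\in(s,2s]$ and $x\in G_{i,s}$. Let $T_x(t)$ be the mass of the active pairs with time at most $t$.

Suppose the gate is off at $x$. Then $\beta(x)>0$. Only children that are on and outside $B(x)$ contribute to $T_x(t)$, each at most $ta_i$. So $T_x(t)\le t\beta(x)$ for all $t$.

Suppose instead that $c(x)\ge\tau$ and $\beta(x)>0$. Apply Lemma 6 to the children outside $B(x)$, with $u_i=p_ic_i(x)$. Every feasible set is a cut, so $\mathrm{opt}\ge\tau$. Every pair with $i\notin B(x)$ and $s_0<r\le c_i(x)$ is active. Therefore

$$\sup_t\,(T_x(t)-t\beta(x))\ge\tau-\tau/4-s_0\ge\tau/2.$$

For each $s\in\Sigma$, the strip $r\in(s,2s]$ has mass $s$. Draw $M_s=\lceil CJ^2\ell s^2/\tau^2\rceil$ pairs from it and give each mass $s/M_s$. Let $\hat T_x$ be the resulting estimate of $T_x$. Apply the DKW inequality to each strip and each $x$, treating inactive pairs as having infinite time. For some draw, every strip has error at most $\tau/(8J)$, so that $|\hat T_x(t)-T_x(t)|\le\tau/8$ for all $x$ and $t$.

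Let $t_1,\dots,t_M$ be the sampled times, so $M\le C\ell^3/\tau^2$. Since $\hat T_x$ increases only at these times,

$$G=\{x:\beta(x)\le0,\ \text{or}\ \hat T_x(t_k)-t_k\beta(x)>\tau/4\text{ for some }k\}$$

is a $\tau$-separator.

It remains to describe $G$. First list $s_i$ and $G_{i,s_i}$ for the heavy children. Then, for each sampled pair, give its set $G_{i,s}$, the heavy child it belongs to (if any), and the rank of its time, allowing ties. This has length at most

$$\sum_{i\text{ heavy}}\frac K{s_i^2}+\sum_{s\in\Sigma}\frac{M_sK}{s^2}+C\ell\,(M+1/\tau)\le\frac{C\ell^4K}{\tau^2}.$$

These data determine every $B(x)$ and $\hat T_x(t_k)$. The set $G$ is then determined by the signs of $\beta(x)$ and of $(\hat T_x(t_k)-\tau/4)/t_k-\beta(x)$. These are at most $2m(M+1)$ affine functions of $b$, the heavy $a_i$, and the $1/t_k$. There are at most $M+4/\tau+1$ such parameters, so the signs add length at most $C\ell^4/\tau^2$. ∎

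**Proof of Theorem 4(b):** We prove a bound $K_L/\tau^2$, with $K_L\ge2d$, by induction on $L$. Each formula in the family is an AND/OR combination of inputs and of subformulae rooted at votes, and the children of those votes have at most $L-1$ votes per path. By Sauer's lemma and Lemma 7, these building blocks have $\mathrm{sep}\le K'/\tau^2$, where $K'=Cd\ell$ if $L=0$ and $K'=C\ell^4K_{L-1}$ otherwise.

By (S2) they have a class $\mathcal B$ of surrogates with $R(\mathcal B)\le C\ell\sqrt{K'}$. The classes $\mathcal B_k$ increase with $k$, so $\mathcal B_{100m}$ contains surrogates for the whole family. Lemma 5 and (S1) allow $K_L=C\ell^4K'$. ∎

## 5 FORMULAE OF ARBITRARY DEPTH

The preceding argument loses a factor at each level of votes. Combined with Lemma 3, it would give a bound exponential in $W$. To avoid this we cut the margin into dyadic layers. We arrange that a gate is linear in the layer being computed, up to a final clipping, and solves a knapsack problem only on the *higher* layers. Losses then add over levels of the formula, and multiply only over the $J$ layers.

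For this we need to approximate the knapsack value from both sides, although a crude count will do.

**Lemma 8** *For $\mathcal U\subseteq[0,1]^Z$ and $\eta\in(0,1/2]$, there is a class $\mathcal K\subseteq[0,1]^Z$ with $\ln|\mathcal K|\le(\ell/\eta)^C(1+R(\mathcal U)^2)$ and the following property. For every gate, every positive probability vector $p$, and all $u_i\in\mathcal U$, the function*

$$q(x)=\min_{I\text{ a cut}}\ \sum_{i\in I}p_iu_i(x)$$

*satisfies $q-\eta\le\hat q\le q$ for some $\hat q\in\mathcal K$.*

**Proof:** Put $\gamma=\eta/10$, and now call $i$ *heavy* if $p_i\ge\gamma$ and *light* otherwise. We make five approximations, each with error at most $\gamma$.

First, replace each $u_i$ by a member of a fixed minimal $\gamma$-cover of $\mathcal U$ in $[0,1]^Z$. For a set $B$ of heavy children let $\beta_B=b-a(B)$. Then $q(x)$ is the minimum, over $B$ with $\beta_B>0$, of

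$$\sum_{i\text{ heavy},\ i\notin B}p_iu_i(x)+\mathrm{opt}_B(x),$$

where $\mathrm{opt}_B$ is the value in Lemma 6 for the light children, with costs $p_iu_i(x)$ and $\beta=\beta_B$.

Second, round the at most $1/\gamma$ heavy $p_i$ in the first sum down to multiples of $\gamma^2$. Call the rounded sum $V_B(x)$.

Third, call $(i,r)$ active at $x$ if $i$ is light and $r\le u_i(x)$, and let $T_x(t)$ be the mass of active pairs with time at most $t$. By Lemma 6, we may replace $\mathrm{opt}_B(x)$ by $\sup_t(T_x(t)-t\beta_B)$.

Fourth, by the DKW inequality there are $M=\lceil C\ell/\gamma^2\rceil$ pairs, with times $t_k$, whose empirical estimates $\hat T_x$ are all uniformly within $\gamma$ of $T_x$. This gives

$$q'(x)=\min_{B:\beta_B>0}\Big[V_B(x)+\max\big\{0,\ \max_k(\hat T_x(t_k)-t_k\beta_B)\big\}\Big]\in[0,2].$$

Fifth, round $q'$ down to a multiple of $\gamma$. The result is within $\eta/2$ of $q$. Subtract $\eta/2$ and clip to $[0,1]$ to obtain $\hat q$.

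To describe $\hat q$, give the rounded $p_i$ and the cover element of each heavy child. For each sampled pair, give the rank of its time and the set of points where it is active. That set is empty or is one of at most $2m$ upper level sets of a cover element. These data determine all $V_B(x)$ and $\hat T_x(t_k)$.

The rounded $q'$ is then determined by the signs of $\beta_B$ and of

$$(V_B(x)+\hat T_x(t_k)-j\gamma)/t_k-\beta_B,\qquad 0\le j\le2/\gamma.$$

These are at most $C2^{1/\gamma}mM/\gamma$ affine functions of $b$, the heavy $a_i$, and the $1/t_k$. The total length is at most $C(M+1/\gamma)(\ln\mathcal N(\mathcal U,\gamma)+\ell+1/\gamma)$, and (2) completes the proof. ∎

**Proof of Theorem 4(a):** Insert unary gates so that all inputs have depth exactly $\Delta$. Put $\eta=\tau/(2\Delta)$. For $s\in\Sigma$ define the layer

$$\psi_s(u)=\min\{s,\max\{0,u-s\}\}.$$

For every $u\le1$,

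$$s+\sum_{s'\in\Sigma,\ s'\ge s}\psi_{s'}(u)=\max(u,s)\ge u.\tag{3}$$

We define classes $\mathcal F_{s,k}\subseteq[0,s]^Z$ that do not depend on the formula. Let $\mathcal F_{s,0}=s\mathcal H_0$. Given the classes at height $k$, put

$$\mathcal U_{s,k}=s+\sum_{s'>s}\mathcal F_{s',k}\subseteq[0,1]^Z,$$

let $\mathcal K_{s,k}$ be the class that Lemma 8 provides for $\mathcal U_{s,k}$ and $\eta$, and set

$$\mathcal F_{s,k+1}=\psi_s\big(\mathrm{co}(\mathcal F_{s,k})+\mathcal K_{s,k}\big).\tag{4}$$

We claim that for each node $v$ of height $k$ and each $s\in\Sigma$, there is an $f_{v,s}\in\mathcal F_{s,k}$ such that

$$f_{v,s}=0\ \text{ where }v\text{ is off},\qquad f_{v,s}\ge\psi_s(c_v-k\eta)\ \text{ everywhere}.\tag{5}$$

At an input, take $s$ times its value. For a gate $v$ of height $k+1$, put

$$u_i=s+\sum_{s'>s}f_{i,s'},\qquad q=\min_{I\text{ a cut}}\sum_{i\in I}p_iu_i,\qquad f_{v,s}=\psi_s\Big(\sum_ip_if_{i,s}+\hat q\Big),$$

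with $\hat q\in\mathcal K_{s,k}$ from Lemma 8.

Suppose $v$ is off at $x$. The children that are off form a cut $I$, and they have $u_i=s$ and $f_{i,s}=0$. Thus $\hat q\le s\,p(I)$ and $\sum_ip_if_{i,s}\le s\,p(I^c)$. The argument of $\psi_s$ is at most $s$, so $f_{v,s}(x)=0$.

For the lower bound, (3) and the inductive hypothesis give $f_{i,s}+u_i\ge c_i-k\eta$. If $I$ is a cut attaining $q(x)$, then at $x$,

$$\sum_ip_if_{i,s}+\hat q\ \ge\ \sum_{i\in I}p_i(f_{i,s}+u_i)-\eta\ \ge\ c_v-(k+1)\eta,$$

by (1). This proves (5).

Next we bound the complexity of these classes. Let

$$\rho_s=1+\max\{R(\mathcal F_{s',k}):s'\in\Sigma,\ s'\ge s,\ k\le\Delta\},\qquad\rho_1=1.$$

Then $R(\mathcal U_{s,k})\le J\rho_{2s}$. Since $\psi_s$ is 1-Lipschitz, (4) and Lemma 8 give

$$R(\mathcal F_{s,k+1})\le R(\mathcal F_{s,k})+\sqrt{2\ln|\mathcal K_{s,k}|}\le R(\mathcal F_{s,k})+(\ell/\eta)^CJ\rho_{2s}.$$

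Summing over $k$, and using Sauer's lemma at $k=0$,

$$\rho_s\le C\sqrt{d\ell}+(\Delta\ell/\tau)^C\rho_{2s}.$$

After $J$ steps, $\rho_{s_0}\le\sqrt d\,(\Delta\ell/\tau)^{CJ}$.

Finally consider the root function at scale $s_0$. By (5), it is zero where the formula is off, and at least $\psi_{s_0}(\tau/2)=s_0$ where $c\ge\tau$. Thresholding an $s_0/3$-cover of $\mathcal F_{s_0,\Delta}$ at $s_0/2$ therefore gives $\tau$-separators for all the formulae. Since $s_0>\tau/8$, (2) gives the stated bound. ∎

## 6 EFFECTIVE SIZE AS A LOWER BOUND

The *training table* of a classifier lists $((h_1(x),\dots,h_N(x)),y)$ for each training example. Together with the formula, it determines every leaf count, every linear margin at every gate, and $N_{\rm eff}$. For a table $A$ with rows $(z^k,y^k)$, $k=1,\dots,m$, define

$$\Phi(A)=\min_{w\ge0}\Big\{\mathbf P_A[\mu_w<1]+\frac{d|w|}m\Big\}=\min_{\epsilon\ge0}\Big\{\epsilon+\frac{d\,N_{\rm eff}(\epsilon)}m\Big\}.$$

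The next theorem shows that a classifier can reproduce the rows of $A$ on its whole sample and still have error of order $\Phi(A)$.

**Theorem 9** *Let $F:\{-1,1\}^N\to\{-1,1\}$ be nonconstant, let $A$ be any table with $m$ rows, and suppose $C\log(2N)\le d\le m$. Let $\mathcal D$ be uniform on the examples $(k,y^k)$. There is a class $\mathcal H$ on $\{1,\dots,m\}$, with $|\mathcal H|\le2^d$, such that with probability at least $0.9$ over $S$, some $h_1,\dots,h_N\in\mathcal H$ satisfy*

$$(h_1(k),\dots,h_N(k))=z^k\ \text{ for all }k\text{ in }S,\qquad\mathbf P_{\mathcal D}[g(x)\ne y]\ge\Phi(A)/384.$$

**Proof:** Let $\mathcal I_k=\{I:F((z^k)^I)\ne y^k\}$ and $\lambda=d/12$. Let $v$ be the value of the linear program

$$\min\ \lambda|w|+\sum_k\xi_k\quad\text{subject to}\quad\xi_k+w(I)\ge1\ \ (I\in\mathcal I_k),\qquad w,\xi\ge0.$$

At an optimum, any row with $\mu_{2w}<1$ has $\xi_k>1/2$. Hence $m\Phi(A)\le2\sum\xi_k+2d|w|\le24v$. Each $\mathcal I_k$ is nonempty, so $\xi_k\ge1-|w|$, and therefore $v\ge\min(\lambda,m)=d/12$. For large enough $C$, this gives $v\ge320$.

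By duality, there are $\pi_{k,I}\ge0$ with total $v$ such that

$$\sum_{I\in\mathcal I_k}\pi_{k,I}\le1\ \text{ for each }k,\qquad\sum_k\sum_{I\in\mathcal I_k,\ I\ni j}\pi_{k,I}\le\lambda\ \text{ for each }j.$$

We apply randomized rounding [13]. Independently for each row $k$, select a set $I_k$ with probabilities $\pi_{k,I}$, or select nothing with the remaining probability. Let $K_j=\{k:j\in I_k\}$. Its expected size is at most $d/12$, so Chernoff's bound gives $\mathbf P[|K_j|\ge d/2]\le2^{-d/2}$. By Chebyshev's inequality, fewer than $v/2$ rows make a selection with probability at most $4/v$. Since $N2^{-d/2}+4/v<1$, we can fix an outcome in which at least $v/2$ rows make a selection and every $|K_j|<d/2$.

Let $\mathcal H$ contain, for each $j$ and each $K\subseteq K_j$, the column $k\mapsto z^k_j$ with its signs reversed on $K$. Then $|\mathcal H|\le N2^{d/2}\le2^d$. Given $S$, let $h_j$ be column $j$ reversed on the points of $K_j$ that are not in $S$. Sampled rows are unchanged. An unsampled row that made a selection becomes $(z^k)^{I_k}$ and is misclassified.

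Each row is unsampled with probability $(1-1/m)^m\ge1/4$, and these events are pairwise negatively correlated. So the number of unsampled selecting rows has mean at least $v/8$ and variance at most its mean. It is at least $v/16$ with probability at least $1-32/v\ge0.9$. The error is then at least $v/(16m)\ge\Phi(A)/384$. ∎

Consider any function of the formula, the training table and $d$. Call it a *valid bound* if, for every $\mathcal D$ and every $\mathcal H$ of VC dimension at most $d$, with probability at least $0.9$ it bounds the error of all formula classifiers over $\mathcal H$. Let $A^*$ consist of $m$ rows drawn from $A$ with replacement.

**Corollary 10** *For a formula and a table $A$ as in Theorem 9, every valid bound is at least $\Phi(A)/384$ on $A^*$ with probability at least $0.8$. Moreover, with $\delta=0.1$ and $N_{\rm eff}$ computed on $A$:*

*(i) If the formula has no votes and depth at most $k$, the bound of Theorem 2(c), minimized over $w$, has expectation at most $\ell^{C(k+1)}\Phi(A)$ on $A^*$.*

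*(ii) For any formula, a valid bound can be at most $\epsilon/384$ on $A^*$ with probability above $0.2$ only if $m\ge dN_{\rm eff}(\epsilon)/\epsilon$. The bound of Theorem 2(a), minimized over $w$, has expectation at most $3\epsilon$ once $m\ge d(W\ell)^{C\log W}/\epsilon$, where $W=\max(2,N_{\rm eff}(\epsilon))$.*

**Proof:** The classifier of Theorem 9 has a training table distributed as $A^*$, and its base class has VC dimension at most $d$. This gives the first claim. If $\Phi(A)\le\epsilon$, the minimizing $w$ shows that $N_{\rm eff}(\epsilon)\le\epsilon m/d$, which gives the necessary condition in (ii).

For the upper bounds, fix the $w$ that attains $\Phi(A)$ or $N_{\rm eff}(\epsilon)$, and use $\mathbf E\,\mathbf P_{A^*}[\mu_w<1]=\mathbf P_A[\mu_w<1]$. In (i) we also use $\Phi(A)\ge d/m$, which holds because $\mu_w\le|w|$. ∎

## 7 CONCLUSIONS

Neither the size nor the depth of a formula needs to appear in a bound on its error, and for formulae of size up to exponential in $d$, the effective size must. For DNF and other AND/OR formulae of bounded depth, effective size determines the best possible bound on every table, up to logarithmic factors. With a bounded number of votes per path, it determines the required sample size to between its first and second powers, and both exponents occur.

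For unrestricted formulae our upper bound is quasi-polynomial in the effective size. We do not know whether a polynomial bound holds, or even a quadratic one. The converse concerns bounds that see only the formula, the training table and the VC dimension. Bounds that use further properties of the base class, the distribution or the learning algorithm may be smaller.
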